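# WHEN IS STATE-DEPENDENT IMPORTANCE SAMPLING NECESSARY? A CRITERION FOR ARBITRARY RARE EVENTS

Claude

*Autonomous unpublished manuscript*

### Abstract

Let $A$ be an event of small probability $\alpha$ determined by finitely many independent random variables. We characterize when $\alpha$ can be estimated efficiently by state-independent importance sampling, that is, by sampling from a mixture of $\alpha^{-o(1)}$ product densities. A consistent estimate from $\alpha^{-o(1)}$ runs exists if and only if, given $A$, the mutual information between two random halves of the variables is $o(\log(1/\alpha))$. We also determine the exact exponent of the smallest attainable second moment, and hence a necessary and sufficient condition for logarithmic efficiency. Nothing is assumed about the event or the distributions. The results concern the existence of a sampler, not the cost of finding it. For a random walk in $\mathbf R^d$ and a closed target set with connected complement, logarithmic efficiency is attainable for all sequences of increment laws, heavy-tailed or not, exactly when the set is a finite union of half-spaces. For finite Markov random walks we bound from below the exponential cost of ignoring the state.

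*Keywords:* Efficient simulation; state-independent importance sampling; heavy-tailed distributions; mixtures of product measures; mutual information

2020 Mathematics Subject Classification: Primary 65C05; Secondary 60F10, 60G50, 94A17

## 1. Introduction

A recurring question in rare-event simulation is whether the sampling distribution must react to what has already been generated. For light-tailed random walks, Sadowsky and Bucklew [20] gave conditions under which a mixture of exponential tilts is efficient. Glasserman and Wang [15] showed that a single tilt can fail, and Dupuis and Wang [13] made the case for state-dependent schemes. For heavy tails, the negative results of Asmussen, Binswanger and Højgaard [2] and Bassamboo, Juneja and Zeevi [5] led to state-dependent methods such as that of Blanchet and Liu [6].

Chan, Deng and Lai [8] observed that i.i.d. sampling from a heavier tail breaks down as the number of increments grows. They combined resampling with a decomposition of the event by its largest increments, and proposed extensions to multivariate and Markov random walks. Murthy, Juneja and Blanchet [18] then showed that, for regularly varying increments, such a decomposition makes both resampling and state dependence unnecessary. The positive results above concern particular tails and events, and the negative results exclude narrow classes of samplers. The purpose of this paper is to answer the question for every event.

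Let $X_1,\dots,X_n$ be independent, with arbitrary laws $F_1,\dots,F_n$ on standard Borel spaces. Let $P$ be the law of $\mathbf X=(X_1,\dots,X_n)$, and let $A$ be an event with $0<P(A)<1$. Put

$$\alpha=P(A),\qquad L=\log(1/\alpha),\qquad \mu=P(\cdot\,|A).$$

Densities are taken with respect to $P$ or its marginals. A *product density* has the form $\prod_i g_i(x_i)$, where $g_i\ge0$ and $\int g_i\,dF_i=1$. The factors need not be equal or belong to any parametric family. A *$K$-mixture* is a convex combination $q$ of $K$ product densities. From $N$ independent runs $\mathbf X^{(1)},\dots,\mathbf X^{(N)}$ with density $q$ we form

$$\hat\alpha=\frac1N\sum_{k=1}^N\frac{\mathbf 1_A(\mathbf X^{(k)})}{q(\mathbf X^{(k)})},\qquad\text{and we set}\qquad V(q)=\alpha^{-2}E_P\Big[\frac{\mathbf 1_A}{q}\Big].\tag{1.1}$$

If $q>0$ on $A$, then $\hat\alpha$ is unbiased and $N\operatorname{Var}(\hat\alpha)=\alpha^2\{V(q)-1\}$. Decomposition schemes are covered as well. If $A$ is cut into $K$ pieces, each with its own product density, then the equal mixture of these densities has second moment at most $K$ times the sum of theirs.

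Asymptotic statements refer to a sequence of problems in which $n$, the $F_i$ and $A$ may all vary and $L\to\infty$. A positive quantity is *subexponential* if its logarithm is $o(L)$. We call $q$ *logarithmically efficient* if $V(q)$ is subexponential, and $\hat\alpha$ *consistent* if $\hat\alpha/\alpha\to1$ in probability. By state-independent sampling we mean sampling from a $K$-mixture with $K$ subexponential. Some bound on $K$ is needed, because evaluating $q$ takes $K$ terms and every discrete law is a mixture of point masses.

Our criterion is the following. Toss a fair coin for each index to obtain a random set $J$, and let

$$\mathcal I(A)=E\,I_\mu(\mathbf X_J;\mathbf X_{J^c})\tag{1.2}$$

be the average mutual information between the two halves under the conditional law. We show that a consistent estimate with $K$ and $N$ subexponential exists if and only if

$$\mathcal I(A)=o(L).\tag{1.3}$$

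Thus independence of all $n$ coordinates can be decided by examining just two blocks. The variance is also sensitive to unlikely parts of $A$, and two blocks do not determine it. Using $m$ random blocks and letting $m\to\infty$, we obtain a formula for the exponent $\sigma$ such that the best second moment of a state-independent sampler is $\alpha^{2-\sigma+o(1)}$.

Section 2 contains the construction on which these results rest. It also shows that the quantity in (1.2) measures, within a factor of five, how far a measure is from a simple mixture of products. Section 3 proves the criterion (1.3) and the formula for $\sigma$. Section 4 applies them to sums with arbitrary increments and to multivariate and finite Markov random walks. Section 5 gives examples and discusses related work and the limits of the results.

## 2. Building product importance measures by resampling blocks

Let $\nu$ be a probability measure with density $f$ and finite relative entropy $D(\nu\|P)$. For $J\subset\{1,\dots,n\}$, let $f_J$ be the density of the marginal $\nu_J$, and put $D_J=E_\nu\log f_J(\mathbf X_J)$. Then $D_\emptyset=0$ and $0\le D_J\le D(\nu\|P)$, and $\log f_J$ is $\nu$-integrable. Since $P$ is a product measure,

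$$D_{J\cup J'}-D_J-D_{J'}=I_\nu(\mathbf X_J;\mathbf X_{J'})\quad\text{for disjoint }J,J'.\tag{2.1}$$

Give each index one of $m$ colours, independently and uniformly, and let $J_1,\dots,J_m$ be the colour classes. Define

$$a_m(\nu)=E\sum_{c=1}^mD_{J_c},\qquad \mathcal I(\nu)=a_1(\nu)-a_2(\nu).\tag{2.2}$$

Here $a_1(\nu)=D(\nu\|P)$, and $a_m(\nu)$ is the part of this entropy that remains visible when $m$ random blocks are inspected separately. When $\nu=P(\cdot|B)$ we write $a_m(B)$ and $\mathcal I(B)$, and put $\ell(B)=a_1(B)=-\log P(B)$. By (2.1), this notation agrees with (1.2).

Let $J(u)$ contain each index independently with probability $u$, and let $G(u)=ED_{J(u)}$, so that $a_m=mG(1/m)$. Differentiating this polynomial, with $J^i(u)=J(u)\setminus\{i\}$, gives

$$G'(u)=\sum_iE\big[D_{J^i(u)\cup\{i\}}-D_{J^i(u)}\big]=\sum_i\big[D_{\{i\}}+E\,I_\nu(X_i;\mathbf X_{J^i(u)})\big].\tag{2.3}$$

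The last expression is nondecreasing in $u$, so $G$ is convex, and $G(0)=0$. Hence

$$a_1\ge a_2\ge a_3\ge\dots\ge0\qquad\text{and}\qquad G'(1/m)\ge a_m.\tag{2.4}$$

The first lemma says that a mixture with few components cannot collect much more log-likelihood than $a_m$.

**Lemma 1.** *Let $J_1,\dots,J_m$ be a partition of the indices. For $1\le j\le K$ let $q_j=\prod_cq_{j,c}(\mathbf x_{J_c})$, where each $q_{j,c}$ is a probability density. Then*

$$E_\nu\log\max_jq_j\le\sum_cD_{J_c}+m\log K.$$

*In particular, every $K$-mixture $q$ satisfies $E_\nu\log q\le a_m(\nu)+m\log K$ for all $m$.*

*Proof.* Let $\bar q_c=K^{-1}\sum_jq_{j,c}$. Then $\max_jq_j\le K^m\prod_c\bar q_c$, and $E_\nu\log(\bar q_c/f_{J_c})\le0$ by Jensen's inequality. This proves the first assertion. A product density factorizes over every partition, so the second assertion follows by averaging over colourings. $\square$

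For the converse, we pair the colours and sample each block from the product of its one-coordinate conditional laws given the partner block. The partner block itself may carry far too much information to serve as the label of a mixture component. We therefore replace it by a copy that has been resampled given the first block. The copy predicts the first block equally well, and it reveals only the information that the two blocks share.

**Lemma 2.** *Let $m$ be even. There exist a probability space $(\mathcal U,\pi)$, product densities $q_u$ for $u\in\mathcal U$, and a transition density $\rho(u|\mathbf x)$ with respect to $\pi$, all jointly measurable, with the following property. If $\mathbf X\sim\nu$ and $U$ has conditional density $\rho(\cdot|\mathbf X)$, then*

$$E\log q_U(\mathbf X)\ge a_m(\nu),\qquad E\log\rho(U|\mathbf X)=2\{a_{m/2}(\nu)-a_m(\nu)\}.\tag{2.5}$$

*Proof.* Divide the colours into pairs, and let $c'$ denote the partner of $c$. A point $u$ consists of a colouring and vectors $z_1,\dots,z_m$, where $z_c$ is a value for the coordinates in $J_{c'}$. Under $\pi$ the colouring is uniform and, given the colouring, the $z_c$ are independent with laws $\nu_{J_{c'}}$. Define

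$$\rho(u|\mathbf x)=\prod_c\frac{f_{J_c\cup J_{c'}}(\mathbf x_{J_c},z_c)}{f_{J_c}(\mathbf x_{J_c})f_{J_{c'}}(z_c)},\qquad q_u(\mathbf x)=\prod_c\prod_{i\in J_c}\frac{f_{\{i\}\cup J_{c'}}(x_i,z_c)}{f_{J_{c'}}(z_c)}.$$

Each factor of $q_u$ is a probability density in $x_i$. On the $\pi$-null set where this fails, take $q_u=1$.

Under $\rho(\cdot|\mathbf x)\pi$, the colouring is still uniform, and $z_c$ is drawn from the $\nu$-conditional law of $\mathbf X_{J_{c'}}$ given $\mathbf X_{J_c}=\mathbf x_{J_c}$. Consequently, given the colouring, each pair $(\mathbf X_{J_c},z_c)$ has law $\nu_{J_c\cup J_{c'}}$. It follows that

$$E\log\rho(U|\mathbf X)=\sum_cE\big[D_{J_c\cup J_{c'}}-D_{J_c}-D_{J_{c'}}\big]=mG(2/m)-2mG(1/m),$$

which is the identity in (2.5). In the same way,

$$E\log q_U(\mathbf X)=\sum_iE\big[D_{\{i\}\cup J_{c(i)'}}-D_{J_{c(i)'}}\big],$$

where $c(i)$ is the colour of $i$. Given $c(i)$, the set $J_{c(i)'}$ is distributed as $J^i(1/m)$. By (2.3) the sum equals $G'(1/m)$, which is at least $a_m$ by (2.4). $\square$

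The case $m=2$ gives a structure theorem that does not involve rare events. Define

$$\mathcal C(\nu)=\inf\big\{I(U;\mathbf X)+E\,D(\nu_U\|Q_U)\big\}.$$

The infimum runs over random variables $U$ jointly distributed with $\mathbf X\sim\nu$ and over measurable families of product measures $Q_u$. Here $\nu_U$ is the conditional law of $\mathbf X$ given $U$. The first term measures the size of the mixture, and the second measures the distance of its components from products.

**Theorem 1.** *If $\nu$ has finite relative entropy with respect to some product measure, then*

$$\mathcal I(\nu)\le\mathcal C(\nu)\le5\,\mathcal I(\nu).$$

*Proof.* For every $J$ and $U$, the chain rule gives

$$I(\mathbf X_J;\mathbf X_{J^c})\le I(\mathbf X_J;U)+I(\mathbf X_J;\mathbf X_{J^c}|U).$$

The first term on the right is at most $I(U;\mathbf X)$. The second is at most $ED(\nu_U\|Q_U)$, because mutual information is the least relative entropy with respect to a measure that makes the two halves independent. This proves the lower bound.

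For the upper bound, take $U$ from Lemma 2 with $m=2$, and let $Q_u$ have density $q_u$. If $\pi'$ is the law of $U$, then

$$I(U;\mathbf X)=E\log\rho(U|\mathbf X)-D(\pi'\|\pi)\le2\mathcal I(\nu).$$

Since $ED(\nu_U\|P)=a_1+I(U;\mathbf X)$, we also have

$$ED(\nu_U\|Q_U)=a_1+I(U;\mathbf X)-E\log q_U(\mathbf X)\le a_1-a_2+2\mathcal I(\nu)=3\mathcal I(\nu).\qquad\square$$

## 3. Sample size and variance for an arbitrary rare event

### 3.1. A necessary and sufficient condition for consistency

**Theorem 2.** (i) *For every $A$ and $0<\epsilon<1$, there exist a strictly positive $K$-mixture and a sample size $N$ such that*

$$KN\le\exp\{8(5\mathcal I(A)+4)/\epsilon\},\qquad E|\hat\alpha/\alpha-1|\le5\epsilon.$$

(ii) *If a sequence of $K$-mixtures and sample sizes $N$ gives a consistent estimate, then for each fixed $m$,*

$$\log N+m\log(K+1)\ge L-a_m(A)-o(L).\tag{3.1}$$

*Consequently, a consistent estimate with $KN$ subexponential exists if and only if $\mathcal I(A)=o(L)$.*

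*Proof.* (i) Apply Lemma 2 to $\nu=\mu$ with $m=2$, and write $\mathcal I=\mathcal I(A)=L-a_2(A)$. Put

$$\xi_1=\log\rho(U|\mathbf X),\qquad \xi_2=\xi_1+L-\log q_U(\mathbf X).$$

By (2.5), $E\xi_1=2\mathcal I$ and $E\xi_2\le3\mathcal I$. Clearly $Ee^{-\xi_1}\le1$. Since $\alpha\mu\le P$,

$$Ee^{-\xi_2}\le\iint\alpha\,q_u(\mathbf x)\,\mu(d\mathbf x)\,\pi(du)\le1.$$

The negative part of a real number $t$ is at most $e^{-t}$, so $T=|\xi_1|+|\xi_2|$ has mean at most $5\mathcal I+4$.

Let $r=2(5\mathcal I+4)/\epsilon$. By two applications of Markov's inequality, the set $H$ of those $\mathbf x$ for which the conditional probability of $\{T\le r\}$ is at least $1/2$ satisfies $\mu(H)\ge1-\epsilon$. On $\{T\le r\}$ we have $\rho\le e^r$ and $\log q_U=L+\xi_1-\xi_2\ge L-r$. Therefore

$$\pi\{u:q_u(\mathbf x)\ge e^{L-r}\}\ge e^{-r}/2\qquad\text{for }\mathbf x\in H.\tag{3.2}$$

Let $K=\lceil2e^r/\epsilon\rceil+1$, and draw $u_1,\dots,u_{K-1}$ independently from $\pi$. For $\mathbf x\in H$, the probability that all $q_{u_j}(\mathbf x)$ are below $e^{L-r}$ is at most $e^{-1/\epsilon}\le\epsilon$, by (3.2). Hence there is a choice of the $u_j$ for which $\mu\{\max_jq_{u_j}<e^{L-r}\}\le2\epsilon$.

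Let $q$ be the equal mixture of these $q_{u_j}$ and the constant density $1$, and let $w=\mathbf 1_A/(\alpha q)$. Then $\mu\{w>Ke^r\}\le2\epsilon$. Under the sampling law, $w\mathbf 1_{\{w>Ke^r\}}$ thus has mean at most $2\epsilon$. The remaining part $w\mathbf 1_{\{w\le Ke^r\}}$ has mean in $[1-2\epsilon,1]$ and variance at most $Ke^r$. Since $\hat\alpha/\alpha$ is a sample mean of $w$,

$$E|\hat\alpha/\alpha-1|\le4\epsilon+(Ke^r/N)^{1/2}.$$

Take $N=\lceil Ke^r/\epsilon^2\rceil$. As $r\ge8/\epsilon$, we get $KN\le32e^{3r}/\epsilon^4\le e^{4r}$, which proves (i).

(ii) Let $w=\mathbf 1_A/(\alpha q)$, with $w=\infty$ at points of $A$ where $q=0$. When $\hat\alpha/\alpha\le2$, every sampled value of $w$ is at most $2N$. Hence the sample mean of $w\mathbf 1_{\{w\le2N\}}$ also tends to $1$ in probability. Its expectation is $\mu\{w\le2N\}$, which therefore tends to $1$ by Fatou's lemma.

The $(K+1)$-mixture $q'=(q+1)/2$ is at least $1/2$ everywhere, and at least $e^L/(4N)$ on $A\cap\{w\le2N\}$. Thus

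$$E_\mu\log q'\ge L-\log(4N)-o(L),$$

and (3.1) follows from Lemma 1.

Finally, (3.1) with $m=2$ shows that (1.3) is necessary. For sufficiency, apply (i) with $\epsilon\to0$ so slowly that $(\mathcal I+1)/\epsilon=o(L)$. $\square$

### 3.2. The smallest attainable second moment

Heuristically, a part $B$ of $A$ contributes $P(B)/q$ to the second moment, and Lemma 1 limits $\log q$ on $B$ to about $a_m(B)$. This suggests the definition

$$\Delta_m=\sup\{2L-\ell(B)-a_m(B):B\subset A,\ P(B)>0\}.\tag{3.3}$$

Taking $B=A$ and using (2.4), we see that $0\le\Delta_m\le L$, that $\Delta_m$ is nondecreasing in $m$, and that $\mathcal I(A)\le\Delta_2$. The next theorem shows that (3.3) is the only obstruction to a small variance.

**Theorem 3.** (i) *For every $m$ and every $K$-mixture $q$,*

$$\log V(q)\ge\Delta_m-m\log K.$$

(ii) *For every integer $M\ge4$, there is a strictly positive $K$-mixture $q$ with*

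$$\log K\le\frac{8L}{\sqrt M}+\log(4L+2),\qquad \log V(q)\le\Delta_{2^M}+\frac{20L}{\sqrt M}+\sqrt M+2\log(4L+2).$$

(iii) *For a sequence of problems with $L\to\infty$, let*

$$\sigma=\lim_{m\to\infty}\ \limsup\ \Delta_m/L,\tag{3.4}$$

*where the $\limsup$ is taken along the sequence. Then $\sigma$ is the minimum of $\limsup L^{-1}\log V(q)$ over all sequences of $K$-mixtures with $K$ subexponential. In particular, logarithmic efficiency is attainable with subexponential $K$ if and only if $\Delta_m=o(L)$ for every fixed $m$.*

*Proof.* (i) Let $B\subset A$ and $\nu=P(\cdot|B)$. By Jensen's inequality and Lemma 1,

$$E_P[\mathbf 1_A/q]\ge P(B)\exp(-E_\nu\log q)\ge\exp\{-\ell(B)-a_m(B)-m\log K\}.$$

Multiply by $e^{2L}$ and take the supremum over $B$.

(ii) Put $\lambda=\sqrt M$, $m=2^M$ and $\delta=e^{-8L/\lambda}/4$. We remove pieces from $A$ one at a time, starting with $B_1=A$. As long as $P(B_k)>\alpha^2$, we have $\ell(B_k)<2L$. Lemma 3 below then provides a product density $q_k$ and a set $C_k\subset B_k$ such that

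$$P(C_k)\ge\delta P(B_k),\qquad q_k\ge2^{-\lambda}\exp\{a_m(B_k)-4L/\lambda\}\ \text{ on }C_k.\tag{3.5}$$

Set $B_{k+1}=B_k\setminus C_k$. Since $P(B_{k+1})\le e^{-\delta k}\alpha$, the process stops after at most $L/\delta+1$ steps and leaves a remainder of probability at most $\alpha^2$.

Let $q$ be the equal mixture of the $q_k$ and the constant density $1$. Its number of components satisfies $K\le L/\delta+2\le(4L+2)e^{8L/\lambda}$. By (3.3),

$$P(C_k)e^{-a_m(B_k)}\le e^{-\ell(B_k)-a_m(B_k)}\le\alpha^2e^{\Delta_m}.$$

Now use $q\ge q_k/K$ and (3.5) on $C_k$, and $q\ge1/K$ on the remainder. This gives

$$V(q)\le K\big\{1+(K-1)2^\lambda e^{4L/\lambda+\Delta_m}\big\}\le K^2\,2^\lambda e^{4L/\lambda+\Delta_m},$$

from which (ii) follows.

(iii) By (i), no sequence with subexponential $K$ does better than $\sigma$. For each fixed $M$ we have $\limsup\Delta_{2^M}/L\le\sigma$. We can therefore let $M\to\infty$ along the sequence so slowly that $\Delta_{2^M}\le(\sigma+o(1))L$ and $\sqrt M=o(L)$. The mixtures in (ii) then attain $\sigma$. $\square$

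**Lemma 3.** *Let $P(B)>0$, $\ell=\ell(B)$, $M\ge4$, $\lambda=\sqrt M$ and $a=a_{2^M}(B)$. There is a product density $q$ such that*

$$P\{q\ge2^{-\lambda}e^{a-2\ell/\lambda}\,|\,B\}\ge\tfrac14e^{-4\ell/\lambda}.$$

*Proof.* Let $\nu=P(\cdot|B)$. By (2.4), the numbers $a_{2^j}(B)$, $0\le j\le M$, decrease from $\ell$ and remain nonnegative. Some $j\in\{1,\dots,M\}$ therefore has $a_{2^{j-1}}-a_{2^j}\le\ell/M$. Lemma 2 with $2^j$ colours gives

$$E\log q_U(\mathbf X)\ge a,\qquad E\log\rho(U|\mathbf X)\le2\ell/\lambda^2.$$

By a change of measure and Jensen's inequality,

$$\int E_\nu\big[q_u^{1/\lambda}\big]\,\pi(du)\ge E\Big[\frac{q_U(\mathbf X)^{1/\lambda}}{\rho(U|\mathbf X)}\Big]\ge t,\qquad\text{where }t=\exp\Big(\frac a\lambda-\frac{2\ell}{\lambda^2}\Big).$$

Choose $u$ such that $W=q_u^{1/\lambda}$ has $E_\nu W\ge t$. Since $\lambda\ge2$ and $\nu\le e^\ell P$,

$$E_\nu W^2\le(E_\nu q_u)^{2/\lambda}\le e^{2\ell/\lambda}.$$

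The Paley–Zygmund inequality, together with $a\ge0$, now yields

$$\nu\{W\ge t/2\}\ge\tfrac14t^2e^{-2\ell/\lambda}\ge\tfrac14e^{-4\ell/\lambda^2-2\ell/\lambda}\ge\tfrac14e^{-4\ell/\lambda}.$$

The event $\{W\ge t/2\}$ is the one in the statement, with $q=q_u$. $\square$

The condition in Theorem 3 can often be checked without any knowledge of the conditional law. Given a partition $J_1,\dots,J_m$, call $E_1\cap\dots\cap E_m$ a *box* if each event $E_c$ depends only on $\mathbf X_{J_c}$.

**Corollary 1.** *Suppose that, for every partition of the indices into $m$ possibly empty classes, $A$ is covered by at most $R$ boxes, each of probability at most $\kappa\alpha$. Then $\Delta_m\le\log\kappa+m\log R$. If $\kappa R$ can be taken subexponential for each fixed $m$, then a logarithmically efficient $K$-mixture with subexponential $K$ exists.*

*Proof.* Discard boxes of probability zero. For each remaining box $E$, the density $\mathbf 1_E/P(E)$ factorizes over the partition. The largest of these densities is at least $1/(\kappa\alpha)$ almost everywhere on $A$. Apply Lemma 1 to $P(\cdot|B)$, where $B\subset A$, and average over colourings. This gives

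$$a_m(B)\ge L-\log\kappa-m\log R.$$

Since $\ell(B)\ge L$, the bound on $\Delta_m$ follows. For the last assertion, note that the covering forces $\kappa R\ge1$, and that a box is never needed unless it meets $A$. If $\kappa<1$ we may replace it by $1$, so we read the hypothesis with $\kappa\ge1$. Both $\log\kappa$ and $\log R$ are then $o(L)$, and Theorem 3(iii) applies. $\square$

In what follows, $\kappa\ge1$ always, as in this proof.

## 4. Efficiency of state-independent schemes for random walks

### 4.1. Increasing functions of sums with arbitrary increments

Call an event *$s$-additive* if it has the form $\{(T_1,\dots,T_s)\in\Gamma\}$, where

$$T_g=\sum_{i\in G_g}\varphi_i(X_i).$$

Here $G_1,\dots,G_s$ are disjoint sets of indices and the $\varphi_i$ are real measurable functions. The set $\Gamma\subset\mathbf R^s$ is Borel and increasing in each coordinate. No moment or tail condition is imposed.

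**Corollary 2.** *If $A$ is a union of $k$ events, each $s$-additive with its own groups, functions and target set, then*

$$\Delta_m\le ms+m\log k+m^2s\log(L+2).\tag{4.1}$$

*Hence a logarithmically efficient $K$-mixture with subexponential $K$ exists whenever $\log k+s\log L=o(L)$.*

*Proof.* Fix a partition $J_1,\dots,J_m$ and one of the $k$ events, say $A'$. The $ms$ variables

$$Y_{c,g}=\sum_{i\in J_c\cap G_g}\varphi_i(X_i)$$

are independent. Let $H_{c,g}(y)=-\log P\{Y_{c,g}\ge y\}$, so that $P\{H_{c,g}(Y_{c,g})\ge t\}\le e^{-t}$ for all $t$.

Take $\mathbf x\in A'$, and let $y_{c,g}$ be the corresponding values of these variables. By monotonicity, the event $\{Y_{c,g}\ge y_{c,g}\text{ for all }c,g\}$ is contained in $A$. Therefore $\sum_{c,g}H_{c,g}(y_{c,g})\ge L$. The integers

$$t_{c,g}=\min\{\lfloor H_{c,g}(y_{c,g})\rfloor,\lceil L\rceil\}$$

then have sum at least $L-ms$. Thus $\mathbf x$ lies in the box

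$$\{H_{c,g}(Y_{c,g})\ge t_{c,g}\text{ for all }c,g\},$$

whose probability is at most $e^{ms}\alpha$. There are at most $(L+2)^{ms}$ such boxes. Apply Corollary 1 with $\kappa=e^{ms}$ and $R=k(L+2)^{ms}$. $\square$

### 4.2. Multivariate random walks

Chan, Deng and Lai [8, Section 5.4] consider the probability $P\{g(S_n/n)\ge b\}$ for heavy-tailed walks in $\mathbf R^d$. Within the class of closed target sets with connected complement, the next theorem identifies those for which state dependence is never needed. For each $n$, let $X_1,\dots,X_n$ be i.i.d. in $\mathbf R^d$ with a law $F^{(n)}$ that may depend on $n$, and let $S_n=X_1+\dots+X_n$.

**Theorem 4.** *Let $\Gamma\subset\mathbf R^d$ be closed and nonempty, with nonempty connected complement, and let $A_n=\{S_n/n\in\Gamma\}$. The following are equivalent.*

(a) *$\Gamma$ is a finite union of closed half-spaces.*

(b) *For every sequence $F^{(n)}$ with $0<P(A_n)\to0$, there are logarithmically efficient $K$-mixtures with $K$ subexponential.*

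(c) *For every such sequence, there is a consistent estimate (1.1) with $KN$ subexponential.*

*Proof.* If (a) holds, then $A_n$ is a union of a fixed number of $1$-additive events, so (b) follows from Corollary 2. Chebyshev's inequality with $N=\lceil LV(q)\rceil$ shows that (b) implies (c).

Suppose that (a) fails. Let $k=2n$, and take the points $w_0,\dots,w_k$ and the map $i\mapsto i^*$ from Lemma 4 below. Let $F^{(n)}$ give mass $1/(nk^3)$ to each of $w_1,\dots,w_k$ and the remaining mass to $w_0$. Call an increment different from $w_0$ a *jump*. The probability of exactly two jumps, with values $w_i$ and $w_{i^*}$ for some $i$, is

$$\binom n2\frac1{(nk^2)^2}\Big(1-\frac1{nk^2}\Big)^{n-2}\frac1k\sim\frac1{2k^5}.$$

The probability of three or more jumps is at most $k^{-6}$. By Lemma 4, $L\sim5\log k$, and under $\mu$ there are exactly two matching jumps with probability $1-O(1/k)$.

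For a set $J$ of indices, let $E_J$ be the event that $J$ and $J^c$ each contain exactly one jump and that these jumps match. The mean of $\mu(E_J)$ over a fair random $J$ tends to $1/2$. For each $i$, the $\mu$-probability that $J$ contains exactly one jump, of value $w_i$, is $O(1/k)$, uniformly in $J$ and $i$. Hence $(\mu_J\times\mu_{J^c})(E_J)\le C/k$ for a constant $C$. Applying the data processing inequality to the indicator of $E_J$ gives

$$I_\mu(\mathbf X_J;\mathbf X_{J^c})\ge\mu(E_J)\log(k/C)-\log2.$$

Thus $\mathcal I(A_n)\ge(1/10-o(1))L$, and (c) fails by Theorem 2. $\square$

**Lemma 4.** *Let $\Gamma$ be as in Theorem 4, and suppose that* (a) *fails. For every $n\ge2$ and every even $k$, there are distinct points $w_0,w_1,\dots,w_k$ and an involution $i\mapsto i^*$ of $\{1,\dots,k\}$ with the following property. Consider $n$ points from this list, at most two of which differ from $w_0$. Their mean lies in $\Gamma$ if and only if exactly two differ from $w_0$ and these are $w_i$ and $w_{i^*}$ for some $i$.*

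*Proof.* Let $O$ be the open complement of $\Gamma$.

First suppose that $O$ is convex. Translate so that $0\in O$, and let $h$ be the gauge of $O$. Then $h$ is finite and sublinear, and $O=\{h<1\}$. The subgradients of $h$ at $y$ are the vectors $v$ with $\langle v,\cdot\rangle\le h$ and $\langle v,y\rangle=h(y)$.

Let $\mathcal G$ be the set of gradients of $h$ at those points of differentiability where $h>0$. Points of differentiability are dense. If $\mathcal G$ were finite, we would therefore have $h=\max\{0,\max_{v\in\mathcal G}\langle v,\cdot\rangle\}$ everywhere, and (a) would hold. So $\mathcal G$ is infinite, and by homogeneity we can choose $y_1,\dots,y_k$ with $h(y_i)=1$ at which $h$ has distinct gradients.

For $i\ne j$ we have $h((y_i+y_j)/2)<1$. Otherwise a subgradient at the midpoint would be a subgradient at both $y_i$ and $y_j$. The lemma now holds with $w_0=0$, $w_i=ny_i/2$ and $i^*=i$.

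Next suppose that $O$ is not convex. We claim that there are $z\in\Gamma$ and $v\ne0$ such that

$$z+tv\in O\qquad\text{for }0<|t|\le1.\tag{4.2}$$

Since $O$ is polygonally connected but not convex, the relation $[x,y]\subset O$ is not transitive. Hence there are points $x,y,p$ with $[x,p]$ and $[p,y]$ contained in $O$, and with a point $z_0\in\Gamma$ on $[x,y]$. These three points are not collinear. Extend the two segments slightly beyond $x$ and $y$, staying in $O$. We obtain a triangle $T$ whose two sides at $p$ lie in $O$ and whose relative interior contains $z_0$.

In the plane of $T$, the height above the side opposite $p$ is an affine function that is strictly larger at $z_0$ than anywhere on that side. The affine functions with a unique maximizer on the compact set $\Gamma\cap T$ are dense, because the support function of that set is differentiable almost everywhere. Choose such a function close enough to the height that the strict inequality persists. Its maximizer $z$ lies on none of the three sides. Near $z$, the level line through $z$ stays in $T$ and meets $\Gamma$ only at $z$. This proves (4.2).

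Let $t_1,\dots,t_k$ be the numbers $\pm j/k$ for $1\le j\le k/2$, define $i^*$ by $t_{i^*}=-t_i$, and put $\eta=1/(nk)$. Take

$$w_0=z+\eta v,\qquad w_i=z+\{t_i-(n-2)\eta/2\}v.$$

With zero, one or two points different from $w_0$, the mean is $z+tv$, where $nt$ equals $1/k$, $t_i+1/(2k)$ or $t_i+t_j$, respectively. In each case $|t|\le1$, and $t=0$ only in the third case with $j=i^*$. The conclusion follows from (4.2). $\square$

### 4.3. Markov random walks

Let $X_1,X_2,\dots$ be i.i.d. on a finite set, with probabilities $p(x)>0$. Let $Y_j=\phi(Y_{j-1},X_j)$ be an irreducible aperiodic chain on a finite set, with $Y_0$ fixed, and let

$$S_n=\sum_{j=1}^nr(Y_{j-1},X_j).$$

Write $e^{\Lambda(\theta)}$ and $v_\theta$ for the Perron eigenvalue and a positive right eigenvector of the matrix with entries $\sum_{x:\phi(y,x)=y'}p(x)e^{\theta r(y,x)}$. The tilted chain draws its next input from

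$$p_\theta(x|y)=p(x)\,e^{\theta r(y,x)-\Lambda(\theta)}\,v_\theta(\phi(y,x))/v_\theta(y).$$

Fix $\theta>0$ with $\beta:=\Lambda'(\theta)>\Lambda'(0)$, and let $A_n=\{S_n\ge n\beta\}$. Let $(Y,X)$ denote a state and the following input in the stationary tilted chain.

We use three standard facts; see [12, Section 3.1]. First, $Er(Y,X)=\beta$. Second, $L=n\{\theta\beta-\Lambda(\theta)\}+o(n)$. Third, in the tilted chain, a time average deviates from its stationary mean by a fixed amount with exponentially small probability.

**Theorem 5.** *Let $\iota=I(Y;X)$. If $\log K=o(n)$, then every sequence of $K$-mixtures satisfies $\log V(q)\ge n\iota-o(n)$, and consistency requires $\log N\ge n\iota-o(n)$. A logarithmically efficient $K$-mixture with subexponential $K$ exists if and only if $p_\theta(\cdot|y)$ does not depend on $y$.*

*Proof.* Let $P_\theta$ be the law of $X_1,\dots,X_n$ in the tilted chain. Its density is $e^{\theta S_n-n\Lambda(\theta)}v_\theta(Y_n)/v_\theta(Y_0)$, which is at least $e^{L-o(n)}$ on $A_n$. Therefore

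$$\mu\le e^{o(n)}P_\theta.\tag{4.3}$$

If $p_\theta(\cdot|y)$ does not depend on $y$, then $P_\theta$ is a product measure, and it is logarithmically efficient by (4.3). Otherwise $\iota>0$. It therefore suffices to prove the two lower bounds.

Let $\bar p$ be the law of $X$. By stationarity,

$$\theta\beta-\Lambda(\theta)=E\log\frac{p_\theta(X|Y)}{p(X)}=D(\bar p\|p)+\iota.\tag{4.4}$$

The tilted chain converges geometrically to equilibrium, and $\bar p>0$. So there are constants $C$ and $\gamma<1$ such that

$$P_\theta(X_j=x\,|\,X_1,\dots,X_i)\le\bar p(x)(1+C\gamma^{j-i})\qquad\text{for }0\le i<j.$$

Multiply these bounds along consecutive elements of a set $J$, and use (4.3). For $\nu=\mu$ we obtain

$$D_J\le\sum_{j\in J}E_\mu\log\frac{\bar p(X_j)}{p(X_j)}+C\sum_{\substack{i<j\\ i,j\in J\cup\{0\}}}\gamma^{j-i}+o(n),$$

uniformly in $J$. For $J=J(1/m)$, the second sum has mean $O(n/m^2+1)$. By (4.3) and the exponential bound on deviations of time averages,

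$$\sum_{j\le n}E_\mu\log\{\bar p(X_j)/p(X_j)\}=nD(\bar p\|p)+o(n).$$

Hence, for fixed $m$, we have $a_m(A_n)\le nD(\bar p\|p)+C'n/m+o(n)$, where $C'$ does not depend on $m$. By (4.4),

$$\Delta_m\ge L-a_m(A_n)\ge n\iota-C'n/m-o(n).$$

Apply Theorem 3(i) and (3.1), and let $m\to\infty$. $\square$

## 5. Examples and discussion

### 5.1. Examples

**Example 1.** (*Sums, boundary crossing and queues.*) For independent real increments with arbitrary laws, the event $\{S_n\ge b\}$ is $1$-additive. By (4.1), $\mathcal I(A)\le2+4\log(L+2)$ for all $n$ and $b$. At fixed accuracy, Theorem 2(i) therefore needs only polynomially many components and runs in $\log(1/\alpha)$.

Crossing an arbitrary boundary by time $n$ is a union of $n$ such events. In a tandem of $s$ initially empty first-come-first-served single-server queues, the sojourn time of the $n$th customer is a maximum of at most $n^s$ linear forms in the interarrival and service times. For independent inputs with any laws, Corollary 2 gives logarithmic efficiency in these two problems when $\log n=o(L)$ and $s\log n=o(L)$, respectively.

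**Example 2.** (*Norms.*) Let $d\ge2$ and $b>0$. By Theorem 4, the probability $P\{\|S_n/n\|\ge b\}$ admits logarithmically efficient state-independent sampling for all sequences of increment laws if and only if the norm is polyhedral. This holds for the $\ell_1$ and $\ell_\infty$ norms and fails for the Euclidean norm. The obstruction is a pair of large jumps that must point in the same direction.

**Example 3.** (*No gain over direct Monte Carlo.*) Let the $X_j$ be fair signs, let $X_0=1$, and let $S_n=\sum_{j\le n}X_{j-1}X_j$. For $A_n=\{S_n\ge n\beta\}$ with $0<\beta<1$, symmetry gives $\bar p=p$, so $n\iota=L+o(n)$ by (4.4). By Theorem 5, every mixture of subexponentially many product densities has $V(q)\ge\alpha^{-1+o(1)}$, which is the order attained by direct Monte Carlo.

**Example 4.** (*Consistency without logarithmic efficiency.*) Let the $X_i$ be fair bits, and fix $1<\tau<2$. Let $A'$ be the event that $k$ given bits all equal $1$. Let $A''$ be the event that the bits agree within each of $\lfloor\tau k\rfloor$ further disjoint pairs. Put $A=A'\cup A''$, and let $k\to\infty$.

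Sampling from $P(\cdot|A')$ is consistent, so $\mathcal I(A)=o(L)$. On the other hand, $a_m(A'')=\ell(A'')/m$, so taking $B=A''$ in (3.3) gives $\sigma\ge2-\tau$. The equal mixture of $P$ and $P(\cdot|A')$ attains this value. Thus $\sigma=2-\tau$, and the two conditions in Section 3 are distinct.

### 5.2. Related work and discussion

Necessary and sufficient conditions for the performance of a *given* importance measure are known. Chatterjee and Diaconis [10] express the required sample size through relative entropy, and the truncation step in Theorem 2 follows their argument. Guyader and Touchette [16] characterize logarithmic efficiency under a joint large deviation principle. Bai, Huang, Lam and Zhao [4] emphasize that accuracy in probability is a weaker requirement than a variance bound, as in Example 4. Theorems 2 and 3 decide whether a good measure *exists* in the whole class of state-independent mixtures, and they require no large deviation principle.

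The best single product measure in relative entropy is the product of the conditional marginals. It appears in the conditional limit theory of Csiszár [11]. Botev, Ridder and Rojas-Nandayapa [7] use it for simulation and prove its efficiency for sums of a fixed number of variables with certain tails.

Conditioning on some coordinates to decorrelate the others is the pinning method of Montanari [17] and Raghavendra and Tan [19]. Arnese and Lacker [1] study the approximate independence of typical marginals, whereas here the whole vector is approximated. The average of mutual information over bipartitions goes back, with other weights, to Tononi, Sporns and Edelman [21]. Drawing mixture components at random, as in Theorem 2, is the random coding argument of information theory. The boxes of Corollary 1 are the rectangles of communication complexity.

Low-complexity conditions for mean-field behaviour were developed by Chatterjee and Dembo [9] and Eldan [14]. The result closest to Theorem 1 is due to Austin [3]. He shows that a measure with small dual total correlation is a mixture, with small mutual information, of measures close to products in a transportation metric. He also points out that his condition is not necessary. Theorem 1 gives closeness in relative entropy, and its condition is both necessary and sufficient. For finite-valued variables, $\mathcal I(\nu)$ never exceeds the dual total correlation, and it can be far smaller. For the uniform law on binary strings of even parity, $\mathcal I(\nu)\le\log2$, while the dual total correlation is $(n-1)\log2$.

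The results have three limitations. First, the densities in Lemma 2 are built from conditional laws that are usually unknown, so the positive results do not bound the cost of computing the sampler. The negative results are unaffected by this and hold however the mixture is chosen. Second, Theorem 3 works on the logarithmic scale and does not decide when bounded relative error is possible. Third, all statements depend on the chosen representation of the model by independent inputs. In Example 3, taking the products $X_{j-1}X_j$ as the inputs makes a single tilt logarithmically efficient. For a given representation, (1.3) and (3.4) determine whether the inputs can be sampled without feedback.
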